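# What Can a Clamped Neuron Learn with Any Local Plasticity Rule?

Claude

*Autonomous unpublished manuscript*

When the output of a neuron is clamped to a teacher signal, a synapse governed by spike timing has to infer its target weight from two spike trains: its own input and the teacher. Pair-based spike-timing-dependent plasticity (STDP) is known to fail at this task for some correlated Poisson inputs. We ask whether a better local rule could always succeed, and at what cost. We give tight answers for a linear Poisson teacher with $n$ binary weights, assuming that each input emits at least a fraction $q$ of its spikes alone. Every target can be learned, but in the worst case a single update has to combine $D$ postsynaptic spikes, where $D$ is, to within one, an approximate degree of the Boolean OR function. For fixed $q$ this gives $D=\Theta(\sqrt n)$, so no multiplet rule of fixed order is universal. At bounded output rate, the best worst-case training time among all local rules is $n^{(1+o(1))D}$, whereas the error-driven delta rule needs only polynomial time. Superpolynomial lower bounds persist if the neuron only has to beat chance, if synapses are strong, or if input and teacher spikes are jittered.

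## 1 Introduction

Legenstein, Naeger, and Maass (2005) studied STDP under teacher forcing, where a neuron is made to fire whenever a target neuron with the same inputs fires. For a linear Poisson neuron, they proved that every nonzero binary weight vector can be learned from independent Poisson inputs. For correlated inputs, they obtained an exact criterion in terms of the correlation matrix, together with a target that violates it. They also simulated the multispike rule of Froemke and Dan (2002), which did not improve learning for strongly correlated inputs.

Their proofs use the fact that clamping decouples the synapses: the evolution of a weight depends on its own input and on the teacher, but not on any other weight. This suggests a question about the failures that they found. Are these caused by the particular form of STDP, or by the limited view of a synapse under clamping? More precisely, how many spikes must a rule combine in order to learn every target, and how long must any local rule be trained?

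Rules that combine more than two spikes have been studied extensively (Gerstner & Kistler, 2002; Pfister & Gerstner, 2006). In unsupervised learning they are sensitive to higher-order input correlations (Gjorgjieva, Clopath, Audet, & Pfister, 2011; Ocker & Buice, 2021). Baldi and Sadowski (2016) classified local rules for nonspiking units by their degree and identified limits of local learning in deep networks. To our knowledge, neither a universal local rule nor a lower bound for all local rules was known for a clamped spiking neuron with correlated inputs.

Our notion of order is modeled on the order of a perceptron (Minsky & Papert, 1969). The polynomial problem to which we reduce it is classical (Linial & Nisan, 1990; Nisan & Szegedy, 1994; Buhrman, Cleve, de Wolf, & Zalka, 1999). From statistics we take the method of pairing polynomial estimators with moment matching for Poisson mixtures (see Wu & Yang, 2019). What is new here is the reduction, which loses at most one degree, and the resulting theorems on plasticity and training time.

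Section 2 specifies the models. In section 3 we extend the linear separability criterion of Legenstein et al. (2005) to rules of every order. We determine the order required for universal learning in section 4, and the optimal training time in section 5. Section 6 treats approximate learning, strong synapses, and jitter.

## 2 Models for Inputs, Neurons, and Local Plasticity

We generate correlated inputs by the thinning and shift model of Trousdale, Hu, Shea-Brown, and Josić (2013). *Volleys* occur at the times of a homogeneous Poisson process and carry independent, identically distributed marks $(A,(y_k)_{k\in A})$ with $A\subseteq\{1,\dots,n\}$. A volley at time $t$ adds a spike at time $t+y_k$ to the input train $S_k$ for each $k\in A$. Each $S_k$ is then a homogeneous Poisson train, and we assume a common rate $r$.

Such an input ensemble has *spread* at most $L$ if always $|y_k-y_l|\le L$. It is *sharp* if it has spread $0$, in which case we take all $y_k=0$. The cross correlations of a sharp ensemble are $\delta$-functions, with correlation coefficients $c_{ij}=\Pr(j\in A\mid i\in A)$.

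For $0<q<1$, an ensemble is *$q$-private* if for each $k$, the volleys with $A=\{k\}$ have rate at least $qr$. Some assumption of this kind is needed, since two identical inputs cannot be told apart. We fix $L\ge0$ and write $\mathcal E(n,q)$ for the class of $q$-private ensembles with spread at most $L$.

A target is a vector $\mathbf w^*\in\{0,1\}^n$. We call the inputs in $M=\{k:w_k^*=1\}$ *relevant*. Given the inputs, the teacher train $S^*$ is a Poisson process with rate

$$R^*(t)=g\sum_{k\in M}(\epsilon*S_k)(t).\tag{2.1}$$

The response kernel $\epsilon$ is a bounded, piecewise continuous probability density on $[0,\ell]$. The gain $g>0$ is arbitrary in sections 3 and 4. For training times we take $g=1/n$, which keeps the output rate at most $r$, except in section 6.2.

The *load* of a volley is $|A\cap M|$. By equation 2.1, a volley of load $z$ causes a Poisson number of output spikes with mean $gz$, independently of all other volleys. Let $Z_i$ have the distribution of the load given $i\in A$. For a $q$-private ensemble,

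$$Z_i\ge1\ \text{ if } i\in M,\qquad \Pr(Z_i=0)\ge q\ \text{ if } i\notin M.\tag{2.2}$$

**Definition 1.** *A local rule is a possibly randomized measurable map, the same for all synapses, that computes a weight $w_i(T)$ from the restrictions of $S_i$ and $S^*$ to $[0,T]$. It learns $\mathbf w^*$ in time $T$ if $\Pr(|w_i(T)-w_i^*|<1/2)\ge2/3$ for every $i$.*

There is no restriction on memory or computation. When started from a common initial value, additive and multiplicative STDP, triplet rules, and the rule of Froemke and Dan are all local.

**Definition 2.** *A rule has order $d$ if the weight change that it assigns to the time interval $[0,1)$ is a finite sum of terms*

$$\sum K(s_1,\dots,s_a,t_1,\dots,t_b),\qquad a\ge0,\quad 0\le b\le d,\tag{2.3}$$

*and the changes for other intervals are obtained by translation. The sum runs over distinct spikes $s_j$ of $S_i$ and distinct spikes $t_l$ of $S^*$, and must converge absolutely in the mean. The drift of synapse $i$ is the expected weight change. A target can be learned at order $d$ if some rule of order $d$ has positive drift for all $i\in M$ and negative drift for all $i\notin M$.*

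With weights clipped to $[0,1]$, this says that the averaged learning dynamics reaches $\mathbf w^*$ from every initial vector. Pair-based STDP has order 1, and triplet rules have order 2. As in Legenstein et al. (2005), a rule may be tuned to the ensemble and the target. This freedom makes our lower bounds stronger.

We write $c,C$ for positive constants that may change from line to line. They depend only on $q,r,L,\epsilon$ and the jitter parameters of section 6.3. We also use the Mecke equation (Last & Penrose, 2017, chap. 4). It states that the expected sum of a function over $a$-tuples of distinct points of a Poisson process is obtained by inserting $a$ points into the process, taking the expectation, and integrating these points against the intensity measure.

Let $N(t)$ be the number of output spikes in $[t-L,t+L+\ell]$. The average over the spikes of input $i$ is

$$\mathbb E_i f(N)=\frac1r\,\mathbb E\sum_{s\in S_i\cap[0,1)}f(N(s)).$$

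**Lemma 1.** *Let $H(u)=\mathbb E(1+u)^{N(0)}$ and $G_i(u)=\mathbb E_i(1+u)^N$. Then $H$ is entire and has no zeros, and*

$$G_i(u)=H(u)\,\mathbb E e^{guZ_i}.$$

*If $g=1/n$, then $\bigl|\ln|H(u)|\bigr|\le r(2L+\ell)e^{|u|}$.*

**Proof.** By the Mecke equation, the count at a spike of $S_i$ is a copy of $N(0)$ plus the independent contribution of the volley that contains this spike. All output spikes of that volley lie in the window, which gives the product formula.

Let $x\in[0,gn]$ be the expected contribution of a volley to $N(0)$, and let $\nu$ be the intensity measure of these values. Then $H(u)=\exp\int(e^{ux}-1)\,\nu(dx)$ and $\int x\,\nu(dx)\le gnr(2L+\ell)$. Finally, $|e^{ux}-1|\le xe^{|u|}$ for $0\le x\le1$. ∎

Write $[u^k]$ for the $k$th Taylor coefficient. For a polynomial $P(z)=\sum_{k\le d}p_k(gz)^k$, lemma 1 yields

$$\mathbb EP(Z_i)=\sum_{k\le d}p_k\,k!\,[u^k]\frac{G_i(u)}{H(u)}=\mathbb E_i f_P(N),\tag{2.4}$$

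where

$$f_P(N)=\sum_{k\le d}p_k\,k!\,[u^k]\frac{(1+u)^N}{H(u)}.$$

The function $f_P$ is a linear combination of the numbers $\binom Nb$ with $b\le d$. Hence adding $f_P(N(s))$ to the weight for each presynaptic spike $s$ is a rule of order $d$.

## 3 A Linear Separability Criterion for Rules of Every Order

Let $\mathbf m_i^{(d)}$ be the vector of all products $\prod_j\mathbb EZ_i^{k_j}$ with positive exponents that satisfy $\sum_jk_j\le d$.

**Theorem 1.** *For a sharp ensemble, $\mathbf w^*$ can be learned at order $d$ if and only if the list $\langle\langle\mathbf m_1^{(d)},w_1^*\rangle,\dots,\langle\mathbf m_n^{(d)},w_n^*\rangle\rangle$ is linearly separable.*

For $d=1$ the only component is $\mathbb EZ_i=\sum_kc_{ik}w_k^*$. This is the quantity in corollary 1 of Legenstein et al. (2005). Both orientations of the threshold occur here because anti-Hebbian rules are allowed.

**Proof.** By the Mecke equation, the term 2.3 has expectation

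$$r^a\iint K(\mathbf s,\mathbf t)\;\mathbb E\prod_{l=1}^b\Bigl[R^*(t_l)+g\sum_{j=1}^aZ^{(j)}\epsilon(t_l-s_j)\Bigr]\,d\mathbf s\,d\mathbf t,\tag{3.1}$$

where the $Z^{(j)}$ are copies of $Z_i$, independent of each other and of $R^*$. Expanding the product shows that the drift is an affine function of $\mathbf m_i^{(d)}$ whose coefficients do not depend on $i$. This proves necessity.

For sufficiency, we show that every such affine function is a drift. Given $k_1,\dots,k_a$, choose unit intervals $I_1,\dots,I_a$ so far apart that the factors of

$$\prod_{j=1}^a\ \frac1r\sum_{s\in S_i\cap I_j}f_{z^{k_j}}(N(s))$$

are independent. This product defines a rule of order $\sum_jk_j$. By equation 2.4 its drift is $\prod_j\mathbb EZ_i^{k_j}$. A term with $a=b=0$ supplies the constant. ∎

As an example, consider the unlearnable target $(1,1,1,0,1)$ in proposition 1 of Legenstein et al. (2005). Its correlation matrix is realized by the following volleys, completed by private spikes:

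- $\{1,2,4\}$, $\{1,4\}$, and $\{2,4\}$ at rate $0.25r$ each;
- $\{1,3\}$ and $\{2,3\}$ at rate $0.1r$ each;
- $\{3,4\}$ at rate $0.05r$.

The mean loads are $(1.35,1.35,1.2,1.05,1)$, so no pair rule learns this target, whatever its window. But $\mathbb E(Z_i-1)(Z_i-2)$ equals $0.4$ for $i=4$ and $0$ otherwise. A triplet rule therefore succeeds.

## 4 The Order Required for Universal Learning

Let $D=D(n,q)$ be the least order at which every target can be learned for every ensemble in $\mathcal E(n,q)$. Let $d^*=d^*(n,q)$ be the least degree of a real polynomial with

$$P(0)=1,\qquad 0\le P(k)<q\quad\text{for }k=1,\dots,n-1.\tag{4.1}$$

After an affine change of $P$, this is the least degree needed to approximate the OR of $n-1$ bits with error less than $q/2$. Clearly $1\le d^*\le n-1$.

**Theorem 2.** *For all $n\ge5$ and $0<q<1$,*

$$d^*(n,q)-1\le D(n,q)\le d^*(n,q).$$

*The upper bound is attained by rules that use one presynaptic spike per update. The lower bound holds already for sharp ensembles.*

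The theorem can be read as follows. By equation 2.2, an irrelevant input reveals itself through volleys in which *no* relevant input fires. Each additional postsynaptic spike gives the rule access to one more moment of the load. The rule thus has to express an OR by a polynomial.

The lower bound uses two load distributions with equal moments.

**Lemma 2.** *If $d^*\ge3$, there are probability distributions $\mu_0,\mu_1$ on $\{0,\dots,n-2\}$ whose moments agree up to order $d^*-2$, such that*

$$\mu_0(0)=q,\qquad\mu_1(0)=0,\qquad\mu_1(1)\ge q.$$

*Their common mean $\bar z$ satisfies $2\bar z-1\le(1-q)(n+1)/2$.*

**Proof.** Put $d=d^*-1$. Maximize $P(0)$ over the polynomials of degree at most $d$ with $0\le P\le1$ on $\{1,\dots,n-1\}$. By minimality of $d^*$, the maximum is at most $1/q$.

The dual linear program has $d+1$ equality constraints. A basic optimal solution gives integers $1\le x_0<\dots<x_d\le n-1$ and numbers $\lambda_j$ with

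$$P(0)=\sum_j\lambda_jP(x_j)\quad\text{whenever }\deg P\le d,\qquad\sum_j\lambda_j^+\le\frac1q.$$

Here $\lambda^\pm$ denote positive and negative parts. The $\lambda_j$ must be the Lagrange weights $\prod_{l\ne j}x_l/(x_l-x_j)$. Translating all nodes downward preserves the signs of these weights and reduces their moduli, so we may assume $x_0=1$. Since $\sum_j\lambda_j=1$, we also have $\sum_j\lambda_j^-\le(1-q)/q$.

For $j<d$, put $\kappa_j=q\lambda_j(1-x_j/x_d)$. Then $qQ(0)=\sum_j\kappa_jQ(x_j)$ whenever $\deg Q\le d-1$. Moreover,

$$\kappa_0=q\prod_{l=1}^{d-1}\frac{x_l}{x_l-1}\ge q,$$

so $\gamma=1-\sum_j\kappa_j^+$ lies in $[0,1-q]$. Define

$$\mu_1=\gamma\delta_1+\sum_j\kappa_j^+\delta_{x_j},\qquad\mu_0=\gamma\delta_1+q\delta_0+\sum_j\kappa_j^-\delta_{x_j}.$$

These are probability distributions with the required support, atoms, and moments. From $x(1-x/x_d)\le(n-1)/4$ we get $\bar z\le\gamma+(1-q)(n-1)/4$. The last claim follows because $2\gamma-1\le\gamma\le1-q$. ∎

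**Proof of theorem 2.** For the upper bound, the all-ones target is learned by constant potentiation. For any other target, all loads are at most $n-1$. Take $P$ as in equation 4.1 and a threshold $\theta$ with $\max_{1\le k<n}P(k)<\theta<q$. For each presynaptic spike $s$, apply the update

$$\Delta w_i=\theta-f_P(N(s)).\tag{4.2}$$

By equation 2.4 its drift is $r(\theta-\mathbb EP(Z_i))$. By equation 2.2 this is positive for $i\in M$ and at most $r(\theta-q)<0$ for $i\notin M$.

For the lower bound, rules of order 0 give all synapses the same drift. Hence $D\ge1$, and we may assume $d^*\ge3$. Let input 2 be the only irrelevant input, and call inputs $3,\dots,n$ *helpers*. We use two kinds of sharp volleys, each at rate $r$:

i. Input 1 together with $Z-1$ uniformly chosen helpers, where $Z\sim\mu_1$.

ii. Input 2 together with $Z$ uniformly chosen helpers, where $Z\sim\mu_0$.

A helper takes part in these volleys at rate

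$$r\,\frac{2\bar z-1}{n-2}\le(1-q)r\,\frac{n+1}{2(n-2)}\le(1-q)r.\tag{4.3}$$

We complete its rate to $r$ by private spikes. The resulting ensemble is $q$-private, with $Z_1\sim\mu_1$ and $Z_2\sim\mu_0$. Thus $\mathbf m_1^{(d^*-2)}=\mathbf m_2^{(d^*-2)}$, and theorem 1 excludes order $d^*-2$. ∎

In this example, the expectation 3.1 is the same for synapses 1 and 2 for every kernel with $b\le d^*-2$. Soft bounds or other weight-dependent factors therefore cannot separate them either.

**Corollary 1.** *Uniformly in $n\ge5$ and $0<q<1$,*

$$D(n,q)=\Theta\Bigl(\min\bigl\{n,\ 1+\sqrt{n\ln(1/q)}\bigr\}\Bigr).$$

*Explicitly, with $a=\operatorname{arcosh}(q^{-1/2})$ and $s=\lceil\pi^2/(4a^2)\rceil$,*

$$\sqrt{(n-1)/s}\le d^*\le\bigl\lceil a\sqrt{n-1}\bigr\rceil.\tag{4.4}$$

The proof is in appendix A. In particular, a fixed order is universal only if $1-q=O(1/n)$. For $q=1/2$ and $n=100$ we get $4\le D\le9$, so triplet and quadruplet rules already fail. For $n=10^4$ we get $49\le D\le89$.

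## 5 Theoretical Results on the Training Time of Local Rules

A rule with nonlinear traces need not have a finite order, so theorem 2 alone does not exclude a fast local rule. We now show that $D$ governs all local rules.

**Theorem 3.** *Let $g=1/n$ and fix $q$. For all sufficiently large $n$, the following statements hold with $D=D(n,q)$.*

*(a) There is a single local rule that, for every ensemble in $\mathcal E(n,q)$ and every target, returns $\mathbf w^*$ exactly with probability at least $1-1/n$ after time $n^De^{C\sqrt n}$.*

*(b) There are a sharp $q$-private ensemble and a target that no local rule learns in time $n^De^{-C\sqrt n\ln\ln n}$.*

The optimal worst-case time is thus

$$n^{(1+o(1))D}=e^{\Theta(\sqrt n\ln n)}.$$

The rule in part a knows neither the ensemble nor the target, whereas the rules in part b may be tuned to both.

### 5.1 A Universal Local Rule

**Proof of part a.** Multiply a polynomial of degree $d^*$ satisfying equation 4.1 by $1-z/n$. Call the product $P(z)=\sum_kp_k(z/n)^k$, and let $d=d^*+1$ be its degree. It takes values in $[0,1]$ on $\{0,\dots,n\}$, and

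$$\mathbb EP(Z_i)\le q-q/n\ \text{ for }i\in M,\qquad\mathbb EP(Z_i)\ge q\ \text{ for }i\notin M.\tag{5.1}$$

Interpolate $P$ at the points $j\lfloor n/d\rfloor$, $0\le j\le d$. In the variable $z/n$ these lie in $[0,1]$ and have spacing at least $1/(2d)$. Hence

$$\sum_k|p_k|\le\sum_{j=0}^d\frac{2^d(2d)^d}{j!\,(d-j)!}\le(8e)^d.$$

Cut the training period into $J$ slots of length $1/r+4(L+\ell)$. In each slot, let $I$ be the central interval of length $1/r$ and $t_I$ its midpoint. For $0\le k\le d$, the synapse records

$$\sum_{s\in S_i\cap I}\binom{N(s)}k\qquad\text{and}\qquad\binom{N(t_I)}k.$$

These have means $[u^k]G_i$ and $[u^k]H$. Records from different slots are independent, because no volley affects two of them.

Each record is at most $(1+|S_i\cap I|)\,2^{N'}$, where $N'$ is the output count of the slot. The proof of lemma 1, applied to this count, gives $\mathbb E16^{N'}\le C$. By the Cauchy–Schwarz inequality, all records have second moment at most $C$. Chebyshev's inequality then shows that for $J\ge Cn^2d/\eta^2$, all $2(d+1)$ empirical means are within $\eta$ of their expectations with probability at least $1-n^{-2}$.

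Let $\hat G,\hat H$ result from $G_i,H$ by replacing the first $d+1$ coefficients with these estimates. The first $d+1$ coefficients of $\hat G/\hat H$ can be computed from the estimates alone. On the unit disk, $|G_i|$, $|H|$, and $1/|H|$ are at most $C$ by lemma 1. So if $d\eta$ is small, then $|\hat G/\hat H-G_i/H|\le Cd\eta$ there. By Cauchy's estimate, the same bound holds for each Taylor coefficient.

Substitution into equation 2.4 therefore estimates $\mathbb EP(Z_i)$ with error at most $Cd\eta\,d!\,(8e)^d$. Choose $\eta$ so that this equals $q/(3n)$. The synapse sets its weight to 1 if the estimate is below $q-q/(2n)$, and to 0 otherwise. By equation 5.1, all weights are correct with probability at least $1-1/n$.

The time used is at most $n^4C^d(d!)^2$. Since $d\le D+2$ and $d=\Theta(\sqrt n)$, this is at most $n^De^{C\sqrt n}$. ∎

### 5.2 No Local Rule Is Substantially Faster

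If a local rule learns the target, then for $i\in M$ and $j\notin M$ the laws of $(S_i,S^*)$ and $(S_j,S^*)$ on $[0,T]$ have total variation distance at least $1/3$.

We compare these laws by an *exchange*. In a sharp ensemble, the volleys that contain $i$ but not $j$, and those that contain $j$ but not $i$, form independent Poisson processes of equal rate. If their load distributions are exchanged, then $(S_i,S^*)$ acquires the former law of $(S_j,S^*)$. Only volleys in $[-\ell,T]$ matter.

We use the Hellinger distance $h(p,p')=\bigl(\int(\sqrt{dp}-\sqrt{dp'})^2\bigr)^{1/2}$. It dominates total variation distance and does not increase under a common random transformation. Its square is subadditive over independent components.

Take the ensemble from the proof of theorem 2. Add *full volleys*, consisting of all helpers, at rate $(1-q)r/4$, and reduce the private rates of the helpers accordingly. By equation 4.3, the ensemble remains $q$-private for $n\ge8$. Full volleys occasionally produce long output bursts. These mask the bursts that carry information about high moments of the load.

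**Lemma 3.** *For $a\in\{0,1\}$, let $p_a$ be the law of the output caused jointly by one volley at time $0$ with load distribution $\mu_a$ and by the full volleys in $[-\ell,\ell]$. Then for large $n$,*

$$h_0:=h(p_0,p_1)\le\exp(-d^*\ln d^*+Cd^*\ln\ln n).$$

The proof is in appendix B.

**Proof of part b.** Condition on $S_1$ and $S_2$. Cover $[-\ell,T]$ by cells $[j\ell,(j+1)\ell)$, and let $k_j$ be the number of spikes of $S_1$ and $S_2$ in cell $j$. We carry out the exchange in three rounds, one for each residue of $j$ modulo 3.

In a given round, attach to each of its cells $j$ the full volleys in $[(j-1)\ell,(j+2)\ell)$. These intervals are disjoint. The output is thus a superposition of one independent piece per cell and an independent remainder that is not changed in this round.

Changing the loads in cell $j$ one at a time moves the law of its piece by at most $k_jh_0$, by lemma 3. The squared distance for the round is therefore at most $h_0^2\sum_jk_j^2$. Now average over $S_1,S_2$, using $\mathbb Ek_j^2\le C$, and add the three rounds. The laws of $(S_1,S^*)$ and $(S_2,S^*)$ on $[0,T]$ are then at distance at most $Ch_0\sqrt{T+1}$.

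Learning thus requires $T+1\ge c\,h_0^{-2}$. The claim follows from $d^*=\Theta(\sqrt n)$ and $d^*\ge D$. ∎

### 5.3 Comparison with an Error-Driven Rule

The standard analysis of the delta rule (Widrow & Hoff, 1960) shows that the learning problem itself is easy.

**Proposition 1.** *For $g=1/n$, the delta rule learns every target for every ensemble in $\mathcal E(n,q)$ in time $O(n^3\ln n)$.*

**Proof.** In each slot of section 5.1, let $X_k=\int_I(\epsilon*S_k)\,dt$ and $Y=|S^*\cap I|$. Apply the update $\Delta\mathbf w=\eta\,(nY-\mathbf w\cdot\mathbf X)\,\mathbf X$.

Given the inputs, $nY$ has mean $\mathbf w^*\cdot\mathbf X$ and variance $n\,\mathbf w^*\cdot\mathbf X$. Because of the private spikes, all eigenvalues of $\mathbb E\mathbf X\mathbf X^{\mathsf T}$ are at least $c$. Also $\mathbb EX_k^4\le C$. Hence one step takes $v=\mathbb E\|\mathbf w-\mathbf w^*\|^2$ to at most

$$(1-c\eta+C\eta^2n^2)\,v+C\eta^2n^3.$$

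If $\eta$ is a small multiple of $n^{-3}$, then $v$ falls from at most $n$ to below $1/12$ in $O(n^3\ln n)$ steps. Markov's inequality completes the proof. ∎

The only nonlocal quantity in this rule is the neuron's own prediction $\mathbf w\cdot\mathbf X$. This is the signal that clamping removes from the postsynaptic spike train.

## 6 Variations of the Learning Task

### 6.1 Approximate Learning

The examples above force only one wrong weight. At the cost of a constant factor in the exponent, the failure can be made complete.

**Proposition 2.** *Let $g=1/n$ and let $n$ be large and even. There are a sharp $q$-private ensemble and a target with $|M|=n/2$ such that:*

*(a) every rule of order at most $c\sqrt n$ gives all synapses the same drift;*

*(b) after time $e^{c\sqrt n\ln n}$, every local rule leaves an expected fraction of at least $1/2-o(1)$ of the weights at distance at least $1/2$ from their targets.*

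**Proof.** Put $\alpha=1-\sqrt q$. Take $\mu_0,\mu_1$ from lemma 2, with $\lfloor\alpha n/2\rfloor$ and $\sqrt q$ in place of $n$ and $q$. Their moments agree up to an order $d\ge c\sqrt n$. Let $\mu'$ be $\mu_0$ with its atom at 0 moved to 1, and put $\tilde\mu_a=(1-\alpha)\mu_a+\alpha\mu'$.

For each $z\ge1$, use two kinds of volleys that contain $z$ uniformly chosen relevant inputs. The first kind has rate $(1-\alpha)\mu_1(z)\,nr/(2z)$ and contains nothing else. The second kind has rate $\alpha\mu'(z)\,nr/(2z)$, and each irrelevant input joins it independently with probability

$$\frac{2z}{\alpha n}\cdot\frac{\tilde\mu_0(z)}{\mu'(z)}\le1.$$

Give each irrelevant input private spikes at rate $r\tilde\mu_0(0)=qr$. The ensemble is $q$-private, and $Z_i\sim\tilde\mu_{w_i^*}$ for every $i$. Equation 3.1 gives part a.

For part b, apply the exchange to any $i\in M$ and $j\notin M$. The exchanged load distributions agree in their first $d$ moments, since shared volleys contribute equally to $Z_i$ and $Z_j$. By equation B.1 in appendix B, each exchanged volley costs at most $\sum_{k>d}2^k/k!$ in total variation. The expected number of such volleys is at most $2r(T+\ell)$. For the stated $T$, the error probabilities of synapses $i$ and $j$ therefore add up to at least $1-o(1)$. ∎

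### 6.2 Strong Synapses

The analysis of Legenstein et al. (2005) uses the normalization $g=1$. Training is then still superpolynomial. The exponent below also occurs in noisy population recovery (Polyanskiy, Suresh, & Wu, 2017).

**Proposition 3.** *For large $n$ and any $g\le1$, there are a sharp $q$-private ensemble and a target that no local rule learns in time $\exp(cn^{1/3})$.*

**Proof.** Use the example of theorem 2 on $n'=\lfloor\alpha n^{2/3}\rfloor$ inputs, where $\alpha$ is a small constant. Moments then agree up to an order $d\ge c\sqrt{n'}$. Let all other inputs be independent and relevant.

Consider one exchanged volley, say at time 0. By the Chernoff bound, with probability at least $1-Ce^{-cn}$, the independent inputs place at least $cn$ spikes in each of the bins defined in appendix B. They then generate an output rate $\rho\ge cgn$ on $[0,\ell]$.

Given $\rho$, let $\Lambda_z$ be the likelihood ratio of the Poisson process with rate $\rho+gz\epsilon$ relative to that with rate $\rho$. Under the latter process,

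$$\mathbb E\Lambda_z\Lambda_{z'}=e^{zz'J},\qquad J=g^2\int\epsilon^2/\rho\le C/n.$$

Expanding the exponential shows that the squared total variation distance between the two mixtures is at most $\sum_{k>d}(Cn'^2/n)^k/k!$. For small $\alpha$ this is at most $2^{-d}$. Summing the distances over the exchanged volleys proves the claim. ∎

### 6.3 Jittered Inputs and a Noisy Teacher

In their simulations, Legenstein et al. (2005) jitter input spikes by Laplace noise (their appendix A.3) and teacher spikes by gaussian noise (their experiment 2). We now apply both, with $g=1/n$. Each input spike is displaced independently with density $e^{-|x|/b}/(2b)$. Each teacher spike is displaced independently by a centered gaussian of variance $\sigma^2$. The latter amounts to replacing $\epsilon$ by its gaussian smoothing $\epsilon_\sigma$.

Jitter removes the obstacle to pair rules, provided that training time is ignored.

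**Proposition 4.** *For every jittered ensemble, every target can be learned at order 1.*

**Proof.** By the Mecke equation, the output rate seen from a spike of $S_i$ is the mean rate plus $g\,\epsilon_\sigma*\rho_i$. Here $\rho_i$ is the finite measure that describes the lags of the relevant spikes in the same volley. Because of the jitter, $\rho_i(\{0\})=w_i^*$.

Convolution with $\epsilon_\sigma$ is injective on finite measures, since its Fourier transform has only isolated zeros. Thus $\epsilon_\sigma*\rho_i\mapsto w_i^*$ extends to a linear functional on the span of these $n$ functions. On a finite-dimensional subspace of $L^1$, every linear functional is given by a bounded window with bounded support. This window has drift $grw_i^*$ plus a constant independent of $i$. A term with $a=b=0$ adjusts this constant to $-gr/2$. ∎

The obstacle to fast learning remains, even for jitter of fixed size.

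**Theorem 4.** *Fix $q$, $b$, and $\sigma$. For large $n$ there are a $q$-private ensemble and a target such that, after jittering, no local rule learns the target in time $\exp(cn^{1/6})$. The spread before jittering is finite but may depend on $n$.*

The idea is that the single spike of a relevant input is a small perturbation of a large volley. A test that reliably detects this spike must respond even more strongly to some volley of helpers, and can be misled by it.

**Proof.** Again let input 2 be the only irrelevant input, and let $m=n-2$ be the number of helpers. Let $f$ range over the finitely supported positive measures on $\mathbb R$ of mass at most 1. Suppose that each of $k$ helpers independently fires at lag $s$ with probability $f(\{s\})$ and is otherwise silent. Let $X_k^f$ be the counting measure of their spikes after jittering.

Write $\tau_s$ for translation by $s$, and $\xi$ for an independent Laplace variable. For a counting measure $x$, let $\mathcal K(x)$ be the law of the Poisson process with rate $\epsilon_\sigma*x/n$. Put $\beta=(1-q)/2$. Let $\mathcal C_1$ and $\mathcal C_0$ be the convex hulls of the laws

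$$(1-\beta)\mathcal K(\delta_0)+\beta\,\mathbb E\mathcal K(\delta_0+\tau_\xi X_{m-1}^f)$$

and

$$(1-\beta)\mathcal K(0)+\beta\,\mathbb E\mathcal K(\tau_\xi X_m^f),$$

respectively.

Any $Q_1\in\mathcal C_1$ and $Q_0\in\mathcal C_0$ can be realized as the laws of the output caused by a volley of input 1 and of input 2, seen from the jittered spike of that input. Each helper is used at rate at most $2\beta r=(1-q)r$, so the ensemble can be completed to a $q$-private one. Exchange $Q_0$ and $Q_1$ for the spikes of $S_1$ and $S_2$ in $[0,T]$. This shows that the two synapses see laws at total variation distance at most $2rT\|Q_1-Q_0\|_1$. It therefore suffices to prove

$$\varrho:=\inf\|Q_1-Q_0\|_1\le C\exp(-cn^{1/6}).$$

By the Hahn–Banach theorem, there is a function $\phi$ of finite spike trains with $|\phi|\le1$ and $Q_1\phi-Q_0\phi\ge\varrho$ for all pairs. Put

$$P(x)=\mathcal K(x)\phi-\phi(\emptyset),\qquad\eta=\sup_f|\mathbb EP(\tau_\xi X_m^f)|.$$

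The map $s\mapsto\epsilon_\sigma(\cdot-s)$ is entire with values in $L^1$, and its norm is at most $e^{8/\sigma^2}$ for $|\operatorname{Im}s|\le4$. Expanding $\mathcal K(x)\phi$ by the number of output spikes shows that $P$ is entire in the positions of the points of $x$. It also shows that $|P|\le C$ when $x$ has at most $n$ points, all in this strip. We now apply lemma 4 of appendix C three times, with an integer $N$ to be chosen.

*Removing the common jitter.* The function $F(s)=\mathbb EP(\tau_{s+\xi}X_m^f)$ is bounded by $\eta$ on $\mathbb R$, since $f$ may be translated. Convolution with the Laplace density is inverted by $1-b^2\,d^2/ds^2$. Thus $\mathbb EP(X_m^f)=F(0)-b^2F''(0)$, and

$$\eta_1:=\sup_f|\mathbb EP(X_m^f)|\le C(N^2\eta+e^{-N}).$$

*Changing one helper.* Let $f_z=\frac{1-z}2f+\frac{1+z}2f'$ and $F(z)=\mathbb EP(X_m^{f_z})$. This is a polynomial in $z$ that is bounded by $\eta_1$ on $[-1,1]$. The output law of one helper is

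$$\mathcal K(0)+\int\bigl(\mathbb E\mathcal K(\delta_{s+\xi})-\mathcal K(0)\bigr)f_z(ds).$$

For complex $|z|\le4$ it has total variation norm at most $1+10/n$, so $|F(z)|\le e^{10}+1$. Furthermore,

$$F'(-1)=\frac m2\Bigl[\mathbb EP(X_{m-1}^f+X_1^{f'})-\mathbb EP(X_m^f)\Bigr].$$

Hence the bracket has modulus at most $\eta_2:=C(N^2\eta_1+e^{-N})/m$ for all $f,f'$.

*Removing the jitter of that helper.* Take $f'=\delta_s$, regard the bracket as a function of $s$, and invert the Laplace convolution again. This gives, for all $f$,

$$\bigl|\mathbb EP(X_{m-1}^f+\delta_0)-\mathbb EP(X_m^f)\bigr|\le\zeta:=\frac{CN^6\eta}m+CN^4e^{-N}.\tag{6.1}$$

For $f=0$, inequality 6.1 reads $|P(\delta_0)|\le\zeta$. Averaging it over translates of $f$, we obtain for all $f,f'$

$$\varrho\le\zeta+\beta\bigl[\mathbb EP(\tau_\xi X_m^f)-\mathbb EP(\tau_\xi X_m^{f'})\bigr].$$

The infimum of the last bracket is at most $-\eta$, because either $f$ or $f'$ may be $0$. Choose $N=\lfloor cn^{1/6}\rfloor$ so that $CN^6/m\le\beta$. Then $\varrho\le CN^4e^{-N}$, as required. ∎

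## 7 Discussion

We asked whether the failure of teacher-forced STDP on correlated inputs can be repaired by a better local rule. It can be repaired in principle: if each input has private spikes and the spread is bounded, the two trains available to a synapse determine its target weight. But in the worst case the rule has to combine $\Theta(\sqrt n)$ postsynaptic spikes, and training takes time $e^{\Theta(\sqrt n\ln n)}$.

This is consistent with the theorem of Legenstein et al. (2005) that targets that are stable under STDP can be learned. It shows that the restriction to stable targets cannot be removed by passing to rules of any fixed order. It also gives a computational reason for rules that compare the teacher with a dendritic prediction, such as that of Urbanczik and Senn (2014). By proposition 1, this one additional signal reduces the training time to a polynomial.

Our results concern linear Poisson teachers with static synapses, and the lower bounds are worst-case statements over input ensembles. We have not shown that hard ensembles occur in cortex. We also do not claim that the exponents $1/3$ and $1/6$ in section 6 are optimal, or that theorem 4 holds with a spread independent of $n$.

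## Appendix A: Details to Corollary 1

The constructions in this appendix are standard. See Linial and Nisan (1990) for the use of Chebyshev polynomials, and Kahn, Linial, and Samorodnitsky (1996) and Špalek (2008) for nodes at the squares. Put $m=n-1$.

For the upper bound in equation 4.4, let $T_d$ be the Chebyshev polynomial and take

$$P(z)=\frac{1+T_d\bigl(\frac{m+1-2z}{m-1}\bigr)}{1+T_d\bigl(\frac{m+1}{m-1}\bigr)}.$$

On $[1,m]$ we have $0\le P\le\cosh^{-2}(d\operatorname{artanh}m^{-1/2})$. This is less than $q$ if $d\ge a\sqrt m$.

For the lower bound, suppose that $1+sd^2\le m$, and use the nodes $x_j=1+sj^2$, $0\le j\le d$. Put $y=s^{-1/2}$. The Lagrange weights for evaluation at 0 satisfy

$$\lambda_0=\prod_{l=1}^d\Bigl(1+\frac{y^2}{l^2}\Bigr)\le\frac{\sinh\pi y}{\pi y},\qquad|\lambda_j|=\lambda_0\,\frac{2y^2}{y^2+j^2}\,\frac{(d!)^2}{(d-j)!\,(d+j)!}\quad(j\ge1).$$

The last factor is at most 1, and $\sum_{j\in\mathbb Z}y^2/(y^2+j^2)=\pi y\coth\pi y$. Hence $\sum_j|\lambda_j|\le\cosh\pi y$. Since $\sum_j\lambda_j=1$, it follows that $\sum_j\lambda_j^+\le\cosh^2(\pi y/2)\le1/q$. Every polynomial of degree at most $d$ with $0\le P<q$ at the nodes thus has $P(0)<1$. This proves $s\,(d^*)^2\ge m$.

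For $q\ge2/3$ we have $a=\Theta(\sqrt{\ln(1/q)})$ and $s=\Theta(a^{-2})$, so equation 4.4 gives the asymptotic formula. For smaller $q$, we use the theorem of Buhrman et al. (1999; see also de Wolf, 2008, theorem 1): for $2^{-m}\le\varepsilon\le1/3$, the least degree that approximates the OR of $m$ bits with error at most $\varepsilon$ is $\Theta(\sqrt{m\ln(1/\varepsilon)})$. Our $d^*$ lies between the values for $\varepsilon=q/2$ and $\varepsilon=q/3$. The range $q<3\cdot2^{-m}$ follows from monotonicity and $d^*\le m$. ∎

## Appendix B: Details to Lemma 3

We multiply measures on finite spike trains by convolution, which corresponds to independent superposition. The unit $1$ is the law of the empty train. Let $U$ be the law of a single spike with density $\epsilon$. For $g=1/n$, a volley of load $z$ at time 0 has output law $\exp((z/n)(U-1))$.

If two load distributions agree in their first $d$ moments, their output laws therefore differ by

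$$\sum_{k>d}\frac{\Delta_k}{k!}(U-1)^k,\tag{B.1}$$

where $\Delta_k\in[-1,1]$ is the difference of the $k$th moments of $Z/n$.

Let $B$ be the output law of the full volleys in $[-\ell,\ell]$. Their number is Poisson with mean $\lambda=(1-q)r\ell/2$. Let $V$ be the output law of one full volley at a uniform time in this interval. For a signed measure $p$, write $\|p\|$ for the $L^2(B)$ norm of $dp/dB$. Since $p_1\ge e^{-1}B$, equation B.1 gives

$$h_0\le\sqrt e\,\|p_1-p_0\|\le\sqrt e\sum_{k\ge d^*-1}\frac{2^k}{k!}\max_{j\le k}\|U^jB\|.\tag{B.2}$$

We bound the last norm by imitating the $j$ extra spikes with $J$ extra full volleys.

Adding $J$ volleys changes the law of their number $\nu$ by the likelihood ratio $\nu(\nu-1)\cdots(\nu-J+1)/\lambda^J$. By Jensen's inequality, passing to the output cannot increase its second moment. Hence

$$\|V^JB\|^2\le\sum_{l=0}^J\binom Jl^2\,l!\,\lambda^{-l}\le J!\,(1+1/\lambda)^J.\tag{B.3}$$

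The kernel $\epsilon$ is bounded below by a positive constant on some subinterval of $[0,\ell]$. Divide $[-\ell,\ell]$ into a fixed number $m_0$ of equal *bins*, each at most half as long as that subinterval. For every $t\in[0,\ell]$, there is then a bin on which $\epsilon(t-\cdot)\ge c$.

Let $J$ be a multiple of $m_0$. With probability at least $m_0^{-J}$, each bin receives exactly $J/m_0$ of the $J$ volleys. The resulting output rate is then at least $cJ\epsilon$ everywhere, and its integral is at most $J$. Comparing densities on trains with exactly $j$ spikes gives

$$V^J\ge(em_0)^{-J}\,\frac{(cJ)^j}{j!}\,U^j.\tag{B.4}$$

For large $k$, let $J$ be the least multiple of $m_0$ that is at least $k/\ln k$. Then $J!\le C^k$. For all $j\le k$, equations B.3 and B.4 yield

$$\|U^jB\|\le C^k\,(Ck/J)^j\le(C\ln k)^k.$$

The series B.2 is thus bounded by $C\sum_{k\ge d^*-1}(C\ln k)^k/k!$. For large $n$ this is at most twice its first term, which proves the lemma. ∎

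## Appendix C: A Bound on Derivatives (Needed for the Proof of Theorem 4)

**Lemma 4.** *Let $F$ be entire, with $|F|\le K$ for $|z|\le4$ and $|F|\le\eta$ on $[-1,1]$. Then for every integer $N\ge1$,*

$$|F'(-1)|+|F''(0)|\le C(N^2\eta+Ke^{-N}),$$

*where $C$ is an absolute constant.*

**Proof.** Let $p$ be the Taylor polynomial of $F$ of degree $N$. The $k$th coefficient of $F$ has modulus at most $K4^{-k}$. So $F-p$ and its first two derivatives are bounded by $CKN^24^{-N}$ on $[-1,1]$.

Markov's inequality gives $|p'(-1)|\le N^2\max_{[-1,1]}|p|$. Bernstein's inequality, applied twice to $p(\sin\vartheta)$, gives the same bound for $|p''(0)|$. The claim follows from $N^44^{-N}\le Ce^{-N}$. ∎
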